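# The Price of Uniform Sampling in SGD-based Action Elimination

Claude

*Autonomous unpublished manuscript*

***Abstract*—A simple way to run stochastic gradient descent (SGD) inside a bandit algorithm is to maintain a shrinking set of actions and sample it uniformly, which makes the gradients unbiased. We determine what this costs in linear bandits, allowing any estimator and any elimination rule. On finite action sets in $\mathbb R^d$, the answer changes at dimension five. The minimax regret over $n$ rounds is of order $\sqrt n$ for $d\le4$, within a factor $\log n$ of that for $d=5$, and of exact order $n^{(2d-2)/(3d+1)}$ for $d\ge6$. We also find its dependence on the number of actions. On convex bodies, the best regret among algorithms that retain the optimal actions with probability $1-\delta$ is of exact order $d\sqrt{n\log(d/\delta)}$ for large $n$. Plain averaged SGD attains all the upper bounds, without strong convexity or eigenvalue assumptions.**

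## I. Introduction

Elimination algorithms for linear bandits usually sample the surviving actions according to an optimal experimental design. Dong, Wang and Yang [1] proposed to sample them uniformly and to estimate the parameter by averaged SGD. They state a regret bound of $O(d\sqrt{n\log(n/\delta)})$.

Their scheme suggests a class of algorithms, which we call *uniform elimination*. Such an algorithm can play an action more often only by discarding other actions forever. How small can its regret be?

There are two obstacles. Firstly, an important action may be outnumbered by a cluster of uninformative ones, so that it is rarely played. Secondly, thinning the cluster may discard the optimum, and that loss recurs in every later round. We resolve the trade-off between them. Our contributions are as follows.

1) **A critical dimension.** Uniform elimination can achieve $\tilde O(\sqrt n)$ regret on all finite action sets if and only if $d\le5$. For each $d\ne5$, our bounds match up to constants in both the horizon and the number of actions.
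2) **A sharp rate on convex bodies.** Here the elimination rule of [1], suitably tuned, is optimal among rules that retain the optimal actions.
3) **SGD without conditioning assumptions.** Both results use unregularized SGD with step size one.

### A. Related Work

Equal sampling of the survivors is classical for $K$ unstructured arms [2], [3]. Elimination with optimal designs removes the polynomial dependence on $K$ in linear bandits [4, Ch. 22], and regret $O(d\sqrt n)$ is now known on every compact action set [5], [6]. The SGD-based methods of [7], [8] assume lower bounds on eigenvalues.

Duplicated actions are known to defeat fixed uniform exploration [9, App. F.1], but an elimination algorithm can simply delete duplicates. A small cloud of actions is used against one LinUCB rule in [10]. Our lower bound applies to every elimination rule. We know of no earlier determination of the minimax regret of this class. Table I compares the rates.

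We borrow the halving of the active set from [2], geometric kernels from [11], and failure probabilities that grow across epochs from [5]. Eigenvalue-free analysis of averaged SGD goes back to [12], and the energy inequality in Step 1 to [13]. Gaussian widths enter regret bounds in [14], and isotropic mean-width bounds are used for convex bandits in [15].

**TABLE I.** Comparison with earlier results.

| Paper | Action set | Sampling | Regret |
|---|---|---|---|
| [3] | $K$ arms | Equal over survivors | $O(\sqrt{Kn\log K})$ |
| [5] | Compact | Optimal design | $O(d\sqrt n)$ |
| [6] | Compact | Gaussian perturbation | $O(d\sqrt n)$ |
| **Theorem 1** | Finite, $d\le4$ | Uniform | $\Theta(\sqrt n)$ |
| **Theorem 1** | Finite, $d=5$ | Uniform | $\tilde\Theta(\sqrt n)$ |
| **Theorem 1** | Finite, $d\ge6$ | Uniform | $\Theta_d(n^{(2d-2)/(3d+1)})$ |
| **Theorem 2** | Convex body | Uniform, optima retained | $\Theta(d\sqrt{n\log(d/\delta)})$ |

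## II. Preliminaries

The action set $\mathcal D\subset\mathbb R^d$, $d\ge2$, and the horizon $n$ are known. Action $x_t$ yields the reward $y_t=f(x_t)+\epsilon_t$, where $f(x)=\theta_\star^\top x$. For a function $g$ and a set $A$, write $g(A)=\max_{x\in A}g(x)$. The regret is $\mathrm{Reg}(n)=\sum_{t\le n}[f(\mathcal D)-f(x_t)]$.

**Assumption 1** (Scale). *All actions and $\theta_\star$ have Euclidean norm at most one.*

**Assumption 2** (Noise). *Given the past and $x_t$, we have $\mathbb E e^{z\epsilon_t}\le e^{z^2/2}$ for all real $z$.*

**Definition 1.** *A uniform elimination algorithm chooses sets $\mathcal D\supseteq\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$ and draws $x_t$ uniformly from $\mathcal A_t$. The set $\mathcal A_t$ may depend arbitrarily on earlier observations and private randomness. The algorithm is $\delta$-sound if, on every instance, $\mathcal A_n$ contains all optimal actions with probability at least $1-\delta$.*

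If $\mathcal D$ is finite, the sets are nonempty and "uniform" refers to counting measure. If $\mathcal D$ is a convex body, they have positive volume and it refers to Lebesgue measure. Define
$$\mathfrak R_d(n,K)=\sup_{|\mathcal D|\le K}\ \inf_{\text{uniform elimination}}\ \sup_{\theta_\star,\ \text{noise}}\ \mathbb E\,\mathrm{Reg}(n).$$

The letter $C$ denotes absolute constants, while $\lesssim$ and $\asymp$ hide constants depending only on $d$. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{z\in T}g^\top z$ with $g\sim\mathcal N(0,I)$. Set
$$a=\frac2{d-1},\qquad \kappa=\frac14-\frac a2=\frac{d-5}{4(d-1)},\qquad \alpha=\frac1{3/2+a}=\frac{2d-2}{3d+1}.$$

We use four known results.

**Fact 1** (Kernels [11]). *For every nonempty finite $G\subset\mathbb R^d$ and real $q\ge1$, there is a nonempty subset $\mathrm{Ker}(G,q)$ of at most $q$ points such that, for every linear $g$,*
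$$g(G)-g(\mathrm{Ker}(G,q))\lesssim q^{-a}\big(\max_Gg-\min_Gg\big).$$

This is the existence of $\varepsilon$-kernels of size $O_d(\varepsilon^{-(d-1)/2})$. We put $\mathrm{Ker}(G,q)=\emptyset$ if $q<1$ or $G=\emptyset$.

**Fact 2** (Martingale moments [16, Thm. 4.1]). *For martingale differences $D_j$ in a Euclidean space and $p\ge2$,*
$$\Big\|\sum_j D_j\Big\|_{L^p}\le C\sqrt p\,\Big\|\sum_j\mathbb E_{j-1}\|D_j\|^2\Big\|_{L^{p/2}}^{1/2}+Cp\,\Big\|\max_j\|D_j\|\Big\|_{L^p}.$$

**Fact 3** (Convex bodies). *Let $x$ be uniform on a convex body $A\subset\mathbb R^d$. Then $\|v^\top x\|_{L^p}\le Cp\|v^\top x\|_{L^2}$ for all $v$ and $p\ge2$ [17]. If $x$ has mean zero and identity covariance, then $\sup_{z\in A}\|z\|\le d+1$ [17] and $w(A)\le Cd\sqrt{\log d}$ [18, Thm. 1.1].*

The last bound, due to Bizeul, sharpens that of E. Milman [19].

**Fact 4** (Talagrand's comparison [20, Secs. 8.5–8.6]). *Suppose $\|v^\top V\|_{L^p}\le\sqrt p$ for all unit $v$ and $p\ge2$. For bounded $T\ni0$, with probability at least $1-\delta$,*
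$$\sup_{z\in T}|z^\top V|\le Cw(T)+C\sqrt{\log(2/\delta)}\,\sup_{z\in T}\|z\|.$$

## III. Algorithm

Both algorithms run in epochs and stop at round $n$. An *epoch of length $\ell$ on $A$* starts from $\theta_0=0$, plays independent uniform points $x_1,\dots,x_\ell$ of $A$, and computes
$$\theta_i=\theta_{i-1}+(y_i-\theta_{i-1}^\top x_i)x_i,\qquad \hat\theta=\frac1\ell\sum_{i=0}^{\ell-1}\theta_i.$$
Let $\hat f(x)=\hat\theta^\top x$, and let $\hat x$ maximize $\hat f$ on $A$. Put $H=\mathbb E\,x_1x_1^\top$ and $u(x)=H^{-1/2}x$, with the inverse taken on the range of $H$.

**Finite sets.** Suppose $|A|\le N$. Actions with small $\|u(x)\|$ are estimated accurately, so they can be thinned at little risk. For $F\subseteq A$ and $q>0$, let
$$L=\sqrt{2dN/q},\qquad F^\circ=\{x\in F:\|u(x)\|\le L\},$$
$$G_i=\{x\in F^\circ:\hat f(F^\circ)-\hat f(x)\le2^{i+1}L/\sqrt\ell\},$$
$$\mathrm{Thin}(F,q)=(F\setminus F^\circ)\cup\bigcup_{i\ge1}\mathrm{Ker}\big(G_i,\,q/(4i^2)\big).$$
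The kernels with large $i$ protect against an unusually poor estimate.

Algorithm 1 halves the number of actions in stages. The longest epoch allowed in stage $N$ has length $m_N$, the least number in $\{1,2,4,\dots\}$ such that
$$m_N\ge\max\{nN^{-1/2-a},\ (nN^{-a})^{2/3}\}.\tag{1}$$

**Algorithm 1** Uniform elimination on a finite set

1. Set $A\leftarrow\mathrm{Ker}(\mathcal D,n^{1/a})$. Let $N_0$ be the least power of two with $N_0\ge|A|$.
2. For $N=N_0,N_0/2,\dots,2$, set $m=m_N$ and $\ell=\min\{N,m\}$, and repeat the following while $|A|>N/2$.
   - Run an epoch of length $\ell$ on $A$.
   - If $\ell=m$, set $A\leftarrow\{\hat x\}\cup\mathrm{Thin}(A,N/4)$.
   - If $\ell<m$, let $b=\sqrt{N/\ell}$ and $\lambda=(m/\ell)^{1/4}$. Simultaneously for all $s\in\{\lambda,2\lambda,4\lambda,\dots\}$, replace the shell $F_s=\{x\in A:sb<\hat f(\hat x)-\hat f(x)\le2sb\}$ by $\mathrm{Thin}(F_s,N/s^2)$.
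   - Double $\ell$.
3. Play the one remaining action.

The matrix $H$ depends only on $A$ and is used only between epochs.

**Convex bodies.** We keep the elimination rule of [1] and change its schedule. Below, $C_0$ is a sufficiently large absolute constant.

**Algorithm 2** Uniform elimination on a convex body

1. Set $A\leftarrow\mathcal D$ and $\ell_0=\lceil(d+2\log(2n/\delta))^4\rceil$.
2. For $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, run an epoch of length $\ell$ on $A$ and set
$$A\leftarrow\{x\in A:\hat f(\hat x)-\hat f(x)\le\beta_\ell\},\qquad\beta_\ell=C_0d\sqrt{\frac1\ell\log\frac{dn}{\ell\delta}}.$$

## IV. Main Theory

**Theorem 1.** *For all $n,K\ge2$,*
$$\mathfrak R_d(n,K)\asymp\begin{cases}\sqrt n,&2\le d\le4,\\[2pt] \min\Big\{K^{\frac{d-5}{4(d-1)}}\sqrt n,\ \ n^{\frac{2d-2}{3d+1}}\Big\},&d\ge6,\end{cases}$$
*and $\sqrt n\lesssim\mathfrak R_5(n,K)\lesssim\sqrt n\log\min\{K,n\}$. Algorithm 1 attains the upper bounds. The lower bounds hold with standard Gaussian noise.*

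The exponent comes from two competing costs. Keeping $N$ actions for $m$ rounds can cost $\sqrt{mN}$, because one of them may be informative only when it is played itself. Discarding half of them at that time can cost $m^{-1/2}N^{-a}$ in each later round. These costs balance at $\sqrt n\,N^\kappa$, which increases with $N$ exactly when $d>5$. As usual in a minimax bound, the hard action set depends on $n$.

**Example 1** (Six dimensions). *For $d=6$ and $K=n$, the minimax regret of uniform elimination is of order $n^{10/19}$, while unrestricted algorithms achieve $O(\sqrt n)$. The algorithm of [1] satisfies Definition 1. Taking $\delta=1/n$ shows that the bound in [1, Example 1] cannot hold with constants independent of the action set, even with a different estimator or elimination rule.*

On convex bodies, the rate stated in [1] can be recovered and sharpened.

**Theorem 2.** *Let $0<\delta\le1/8$ and $n\ge(d+2\log(2n/\delta))^8$.*

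*(i) On every convex body, Algorithm 2 is $\delta$-sound, and with probability at least $1-\delta$,*
$$\mathrm{Reg}(n)\le Cd\sqrt{n\log(d/\delta)}.$$

*(ii) On the unit $\ell_1$ ball, every $\delta$-sound uniform elimination algorithm has an instance on which, with probability at least $1/4$,*
$$\mathrm{Reg}(n)\ge\tfrac16d\sqrt{n\log(d/\delta)}.$$

## V. Proofs

Step 1 analyzes one epoch, conditionally on the history before it. Steps 2–4 prove Theorem 1, and Steps 5–6 prove Theorem 2.

### Step 1: Estimation error

Let $Y=\sqrt\ell H^{1/2}(\hat\theta-\theta_\star)$ and $Z=\|Y\|$. For $x\in A$,
$$\hat f(x)-f(x)=Y^\top u(x)/\sqrt\ell.\tag{2}$$
We always have $\mathbb E\|u(x_1)\|^2=\operatorname{rank}H\le d$. If $|A|\le N$, then $xx^\top\preceq NH$ for $x\in A$, and so
$$\sum_{x\in A}\|u(x)\|^2\le dN,\qquad\|u(x)\|^2\le N,\qquad|\hat f(x)-f(x)|\le Z\sqrt{N/\ell}.\tag{3}$$

**Lemma 1.** *(a) If $|A|\le N$, then $\mathbb EZ^2\lesssim1$. If also $\ell\ge N$, then $\mathbb EZ^{11}\lesssim1$.*

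*(b) If $A$ is a convex body, $p\ge2$ and $\ell\ge(p+\log\ell)^4$, then $\|v^\top Y\|_{L^p}\le C\sqrt p$ for every unit vector $v$.*

*Proof.* Put $\Delta_i=\theta_i-\theta_\star$ and $\rho_i=\epsilon_i-\Delta_{i-1}^\top x_i$. Then
$$\Delta_i=\Delta_{i-1}+\rho_ix_i=(I-x_ix_i^\top)\Delta_{i-1}+\epsilon_ix_i.$$

Condition on all actions of the epoch. This preserves Assumption 2, since the actions are drawn independently of earlier rewards. Now $\Delta_i$ is a fixed vector of norm at most one plus $\sum_{j\le i}\epsilon_jw_{ij}$, with fixed vectors $w_{ij}$. The matrices $W_i=\sum_jw_{ij}w_{ij}^\top$ satisfy $W_0=0$ and
$$W_i=(I-x_ix_i^\top)W_{i-1}(I-x_ix_i^\top)+x_ix_i^\top.$$
Since $(I-xx^\top)^2+xx^\top=I-(1-\|x\|^2)xx^\top\preceq I$, induction gives $W_i\preceq I$. Thus, for $\|z\|\le1$ and $p\ge2$,
$$\|\Delta_i^\top z\|_{L^p}+\|\rho_i\|_{L^p}\le C\sqrt p\quad\text{conditionally on the actions.}\tag{4}$$

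Now remove this conditioning, and let $\zeta_j=\rho_ju(x_j)-\mathbb E_{j-1}[\rho_ju(x_j)]$. Then $\Delta_j=(I-H)\Delta_{j-1}+H^{1/2}\zeta_j$. Summing the solution of this recursion gives
$$Y=\frac1{\sqrt\ell}\sum_{i=0}^{\ell-1}H^{1/2}(I-H)^i\Delta_0+\frac1{\sqrt\ell}\sum_{j=1}^\ell M_j\zeta_j,\tag{5}$$
where $M_j=I-(I-H)^{\ell-j}$ is a contraction. The first term has norm at most one, because $\sqrt h\min\{\ell,1/h\}\le\sqrt\ell$ for $0<h\le1$.

(a) By (4), $\mathbb E\|\zeta_j\|^2\le Cd$. Orthogonality of martingale differences gives $\mathbb EZ^2\lesssim1$.

Take $p=11$ and $\ell\ge N$. With $x$ an independent uniform point of $A$,
$$\mathbb E_{j-1}\|\zeta_j\|^2\le\mathbb E_x\big[(1+(\Delta_{j-1}^\top x)^2)\|u(x)\|^2\big].$$
By (4) and Minkowski's inequality, the right side has $L^{p/2}$ norm at most $Cd$. By (3) and (4),
$$\mathbb E\max_j\|\zeta_j\|^p\le C\ell\,\mathbb E\|u(x)\|^p\le C\ell dN^{p/2-1}\le Cd\,\ell^{p/2}.$$
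Fact 2 applied to (5) proves the second claim.

(b) Put $q=p+\log\ell$ and $\xi_j=\epsilon_j^2-(\Delta_{j-1}^\top x_j)^2$. The update satisfies the energy inequality
$$\|\Delta_j\|^2\le\|\Delta_{j-1}\|^2+2\rho_j\Delta_{j-1}^\top x_j+\rho_j^2=\|\Delta_{j-1}\|^2+\xi_j.$$
Hence $\sum_j\xi_j\ge-1$. Also $\mathbb E_{j-1}\xi_j\le1-\Delta_{j-1}^\top H\Delta_{j-1}$, so
$$S:=\sum_j\Delta_{j-1}^\top H\Delta_{j-1}\le\ell+1+\sum_j(\xi_j-\mathbb E_{j-1}\xi_j).$$
By (4), $\|\xi_j\|_{L^q}\le Cq$. The maximum of $\ell$ variables has $L^p$ norm at most $\ell^{1/q}\le e$ times their largest $L^q$ norm. Fact 2 therefore gives
$$\|S\|_{L^p}\le C(\ell+q^{3/2}\sqrt\ell+q^2)\le C\ell.$$

Let $D_j=v^\top M_j\zeta_j$. By (4) and Fact 3, $\|D_j\|_{L^q}\le Cq^{3/2}$. Cauchy–Schwarz and Fact 3 with exponent four give
$$\mathbb E_{j-1}D_j^2\le\mathbb E_x\big[(1+(\Delta_{j-1}^\top x)^2)(v^\top M_ju(x))^2\big]\le C(1+\Delta_{j-1}^\top H\Delta_{j-1}).$$
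A second use of Fact 2 yields $\|\sum_jD_j\|_{L^p}\le C\sqrt{p\ell}+Cpq^{3/2}\le C\sqrt{p\ell}$. Now apply (5). ∎

### Step 2: Thinning

**Lemma 2.** *We have $|\mathrm{Thin}(F,q)|\le q$. If $F$ contains a maximizer $x^\sharp$ of $f$ on $A$, then*
$$f(A)-f\big(\{\hat x\}\cup\mathrm{Thin}(F,q)\big)\lesssim(1+Z)^2\,q^{-1/2-a}\sqrt{N/\ell}.$$

*Proof.* By (3), $|F\setminus F^\circ|\le dN/L^2=q/2$. The kernels contain at most $q\pi^2/24<q/2$ points in total.

If $x^\sharp\notin F^\circ$, it is kept and the left side is zero. Otherwise, let $i\ge1$ be least with $Z\le2^i$, so that $2^i\le2(1+Z)$. By (2), $|\hat f-f|\le h:=2^iL/\sqrt\ell$ on $F^\circ$. Hence $x^\sharp\in G_i$, and $f$ varies by at most $4h$ on $G_i$.

If $q\ge4i^2$, then Fact 1 and $a\le2$ bound the left side by a constant times
$$(4i^2/q)^ah\lesssim i^42^i\,q^{-1/2-a}\sqrt{N/\ell}.$$
If $q<4i^2$, then (3) gives
$$f(A)-f(\hat x)\le2Z\sqrt{N/\ell}\lesssim Zi^5\,q^{-1/2-a}\sqrt{N/\ell}.$$
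In both cases the claim follows from $i^5\le C2^i\le C(1+Z)$. ∎

### Step 3: Regret bound on finite sets

Call $f(A)-f(A')$ the *loss* of an elimination from $A$ to $A'$, and call $f(\mathcal A_t)-f(x_t)$ the *local regret* of round $t$. Then
$$\mathrm{Reg}(n)\le n\cdot(\text{sum of losses})+(\text{sum of local regrets}).\tag{6}$$
For the analysis we let all stages finish, with zero noise after round $n$. This only adds nonnegative terms. The initial kernel has loss $\lesssim1/n$.

Consider stage $N$, which starts with $|A|\le N$. An epoch with $\ell=m$ leaves at most $1+\lfloor N/4\rfloor\le N/2$ actions. The stage therefore ends within $2m$ rounds.

*Losses in the stage.* By Lemmas 1(a) and 2, an epoch with $\ell=m$ has expected loss $\lesssim m^{-1/2}N^{-a}$.

An epoch with $\ell<m$ has $\ell\ge N$. Its loss is zero unless a maximizer $x^\sharp$ of $f$ on $A$ lies in some shell $F_s$. In that case (3) gives
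$$sb<\hat f(\hat x)-\hat f(x^\sharp)\le2Zb,$$
so $\lambda\le s<2Z$. The point $\hat x$ is always kept. Lemma 2 with $q=N/s^2$ bounds the loss by a constant times
$$(1+Z)^2s^{1+2a}\ell^{-1/2}N^{-a}\lesssim(1+Z)^{11}\lambda^{-4}\ell^{-1/2}N^{-a}.$$
By Lemma 1(a), the expected loss is $\lesssim(\ell/m)^{1/2}m^{-1/2}N^{-a}$. Summing over the dyadic values of $\ell$, the whole stage has expected loss $\lesssim m^{-1/2}N^{-a}$.

*Local regret in the stage.* The first epoch contributes at most $2\min\{N,m\}\le2\sqrt{mN}$. Let $A'$ be the set left by an epoch with $\ell<m$. Counting the points outside the shells and then those kept in each shell gives
$$\sum_{x\in A'}[\hat f(\hat x)-\hat f(x)]\le N\lambda b+\sum_s\frac N{s^2}\,2sb\le5N\lambda b.$$
The stage continues only if $|A'|>N/2$. By (3), the average of $f(A')-f(x)$ over $A'$ is then at most $(10\lambda+2Z)b$. The next epoch has length $2\ell$, so its expected contribution is
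$$\lesssim\ell\lambda b=(\ell/m)^{1/4}\sqrt{mN}.$$
These terms sum to $\lesssim\sqrt{mN}$. The local regret of the stage is also at most $4m$.

*Summing the stages.* Stage $N$ contributes to the expectation of (6) at most a constant times
$$\min\{m_N,\sqrt{m_NN}\}+nm_N^{-1/2}N^{-a}.\tag{7}$$
Since $N\le2n^{1/a}$, we have $nN^{-a}\ge1/4$. Thus $m_N$ is within a constant factor of the maximum in (1).

If $N\le n^\alpha$, the first term in (1) is the larger, and (7) is $\lesssim\sqrt n\,N^\kappa$. If $N>n^\alpha$, then (7) is $\lesssim(nN^{-a})^{2/3}$. These latter terms decrease geometrically in $N$ and sum to $\lesssim n^\alpha=\sqrt n\,(n^\alpha)^\kappa$. Every stage has $N\le2K$, so
$$\mathbb E\,\mathrm{Reg}(n)\lesssim1+\sqrt n\sum_{\substack{N=2,4,8,\dots\\N\le\min\{2K,n^\alpha\}}}N^\kappa+n^\alpha\,\mathbf 1\{2K>n^\alpha\}.$$
The cases $\kappa<0$, $\kappa=0$ and $\kappa>0$ give the three upper bounds of Theorem 1.

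### Step 4: Lower bound on finite sets

Fix an integer $N$ with $1\le N\le n^\alpha$, and set
$$m=nN^{-1/2-a},\qquad r=m^{-1/2},\qquad R=\sqrt{N/m}.$$
Then $N\le m\le n$, so $r,R\le1$. By a volume argument, the hemisphere $\{v:\|v\|=1,\ e_1^\top v\le0\}$ contains a set $U$ of $N$ points with pairwise distances $\gtrsim N^{-1/(d-1)}$. Let
$$\mathcal D=\{rv:v\in U\}\cup\{Re_1\}.$$
Call the first $N$ points the *cluster*. Let $\mathbb P_\theta$ be the law of a given algorithm under parameter $\theta$ and standard Gaussian noise.

Let $\tau$ be the first $t$ for which $\mathcal A_t$ contains at most $N/2$ cluster points, with $\tau=\infty$ if there is none. Put $T=\lceil m/192\rceil\le n$. In a round $t<\tau$, uniform sampling gives
$$\mathbb E[\|x_t\|^2\mid\mathcal A_t]\le r^2+2R^2/N=3/m.$$
For $v\in U$, the reward laws at $x$ under $e_1$ and $v$ have Kullback–Leibler divergence at most $2\|x\|^2$. Stop the interaction just after $\mathcal A_{\min\{\tau,T\}}$ is chosen. By the chain rule, the two stopped histories have divergence at most $6(T-1)/m\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

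*Case 1: $\mathbb P_{e_1}(\tau>T)\ge1/2$.* Under $e_1$, each round before $\tau$ plays a cluster point with probability at least $1/2$, and that costs at least $R$. The expected regret is at least $TR/4\gtrsim\sqrt{mN}$.

*Case 2: $\mathbb P_{e_1}(\tau\le T)>1/2$.* At time $\tau$, at least half of the cluster is missing. By averaging, some $v\in U$ satisfies $\mathbb P_{e_1}(\tau\le T,\ rv\notin\mathcal A_\tau)\ge1/4$. The same event has probability at least $1/8$ under $\mathbb P_v$.

Under $v$, the optimal action is $rv$. Any other cluster point $rv'$ costs $r\|v-v'\|^2/2\gtrsim rN^{-a}$, and $Re_1$ costs at least $r$. At least $n-T+1\ge n/2$ rounds remain, and $rv$ cannot return. The expected regret is therefore $\gtrsim nm^{-1/2}N^{-a}$.

Both $\sqrt{mN}$ and $nm^{-1/2}N^{-a}$ equal $\sqrt n\,N^\kappa$. Take $N=1$ for $d\le5$, and $N=\min\{K-1,\lfloor n^\alpha\rfloor\}$ for $d\ge6$. This completes the proof of Theorem 1. ∎

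### Step 5: Regret bound on convex bodies

Each active set in Algorithm 2 is a convex body, since $\beta_\ell>0$. Consider an epoch completed by round $n$. Put $\delta_\ell=\delta\ell/n$ and $p_0=d+\log(2/\delta_\ell)$. By the choice of $\ell_0$, Lemma 1(b) applies for all $2\le p\le p_0$.

A $1/2$-net of the sphere with at most $5^d$ points gives
$$\|Z\|_{L^{p_0}}\le2\cdot5^{d/p_0}C\sqrt{p_0}\le10C\sqrt{p_0}.$$
By Markov's inequality, $Z\le10eC\sqrt{p_0}$ except with probability $e^{-p_0}\le\delta_\ell/2$. Let $V$ equal $Y$ on this event and zero otherwise. Up to an absolute constant, $V$ satisfies the hypothesis of Fact 4. For $p\le p_0$ this follows from Lemma 1(b), and for $p>p_0$ from the truncation.

Let $\bar x$ and $\Sigma$ be the mean and covariance of the uniform law on $A$. Since $\Sigma\preceq H$, the set $T=H^{-1/2}(A-\bar x)$ is the image of $\Sigma^{-1/2}(A-\bar x)$ under a linear contraction. Contractions do not increase Gaussian width. By Fact 3, $T$ has radius at most $d+1$ and $w(T)\le Cd\sqrt{\log d}$.

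Fact 4 and (2) now show that, with probability at least $1-\delta_\ell$,
$$\max_A(\hat f-f)-\min_A(\hat f-f)\le Cd\sqrt{\log(d/\delta_\ell)/\ell}\le\beta_\ell.$$
On this event, every maximizer of $f$ on $A$ survives, and every survivor is within $2\beta_\ell$ of $f(A)$.

The completed epochs have total length at most $n$, so $\sum\delta_\ell\le\delta$. The algorithm is thus $\delta$-sound. With probability at least $1-\delta$, summing over the completed epochs gives
$$\mathrm{Reg}(n)\le2\ell_0+\sum_\ell4\ell\beta_\ell\le Cd\sqrt{n\log(d/\delta)}.$$
Here we used that $\ell_0\le\sqrt n+1$ and that the lengths double. This proves Theorem 2(i).

### Step 6: Lower bound on convex bodies

Let $\mathcal D$ be the unit $\ell_1$ ball. The coordinates $x^{(j)}$ of a uniform point are centered and uncorrelated, with variance $2/((d+1)(d+2))\le2/d^2$. Put
$$\Lambda=\log\frac d{4\delta}\ge\frac12\log\frac d\delta,\qquad\gamma=\frac d2\sqrt{\Lambda/n}.$$
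The assumption on $n$ gives $\gamma\le1$ and $n\ge\max\{50,d^2\Lambda^2\}$.

Let $Q_j$ be the law of the algorithm's private randomness together with $n$ independent uniform actions from $\mathcal D$ and their Gaussian rewards, under $\theta_\star=\gamma e_j$. Define $Q_0$ in the same way with $\theta_\star=0$. Feed these data to the algorithm until it first removes an action, and let $E$ be the event that it never does. On $E$, this simulation agrees with the real interaction. All actions are optimal when $\theta_\star=0$, so soundness gives $Q_0(E^c)\le\delta$.

The likelihood ratios $\Gamma_j=dQ_j/dQ_0$ satisfy
$$\mathbb E_{Q_0}\Gamma_j\Gamma_k=\big(\mathbb E\exp(\gamma^2x^{(j)}x^{(k)})\big)^n.$$
Use $e^z\le1+z+z^2$ for $|z|\le1$. For $j=k$, the expression is at most $\exp(4n\gamma^2/d^2)=d/(4\delta)$. For $j\ne k$, it is at most $\exp(2n\gamma^4/d^2)\le2$. By Cauchy–Schwarz,
$$\frac1d\sum_{j=1}^dQ_j(E^c)\le\sqrt{\delta\Big(\frac1{4\delta}+2\Big)}\le\frac1{\sqrt2}.$$

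Hence $Q_j(E)\ge0.29$ for some $j$. By Chebyshev's inequality, $\sum_tx_t^{(j)}>n/2$ has probability at most $2/n\le0.04$. With probability at least $1/4$, therefore,
$$\mathrm{Reg}(n)=\gamma\sum_{t\le n}(1-x_t^{(j)})\ge\frac{n\gamma}2\ge\frac d6\sqrt{n\log(d/\delta)}.$$
This completes the proof of Theorem 2. ∎

## VI. Conclusion

In the worst case, uniform sampling of the surviving actions costs only a logarithmic factor on convex bodies. On finite sets it costs a power of the horizon from dimension six onward, and the regret exponent tends to $2/3$ as $d$ grows. This cost is due to the sampling rule, since averaged SGD matches lower bounds that hold for every estimator. We have not closed the logarithmic gap at $d=5$, and the corresponding exponents for nonlinear rewards remain open.
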